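# Simulation-Based Optimization with Stochastic Approximation Using Recorded Common Random Numbers

Claude

*Autonomous unpublished manuscript*

With Common Random Numbers, Simultaneous Perturbation Stochastic Approximation (SPSA) is known to be asymptotically normal at the rate $k^{-1/2}$. We show that two measurements per iteration support a faster rate if the algorithm may also read the uniform random numbers that drove them.

For convergent iterates, suitable gains, and sample paths that are strictly differentiable in mean square at a nondegenerate minimizer of a smooth loss, a modified recursion has error $o_P(k^{-1/2})$. If the sample gradient is approximated to order $m^{-\rho}$ by $m$ suitable functions of the random numbers, and a Hölder condition holds, the rate becomes $k^{-1/2-\rho}$. For trigonometric or Walsh functions, under moment conditions on the approximation error, we prove asymptotic normality at this rate with an explicit covariance. The same holds for Finite Difference Stochastic Approximation (FDSA).

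On classes of smooth, strongly convex problems with $p$ parameters and a fixed number of random inputs, the worst-case mean square error after $n\ge p$ iterations has order $(p/n)^{1+2\rho}$, and no algorithm does better. For trigonometric classes and procedures based on SPSA difference quotients, we find the exact minimax constant as $n\to\infty$ and then $p\to\infty$. It is approached by a separate, more expensive estimator.

(*Common Random Numbers; SPSA; FDSA; Control Variates; Asymptotic Normality; Minimax Risk*)

## 1. Introduction

Suppose that the expected performance of a simulated system is to be minimized over $p$ parameters, and that the simulation returns values but no derivatives. SPSA (Spall 1992) estimates the gradient from two runs per iteration. Kleinman, Spall and Naiman (1999), hereafter KSN, studied the case in which both runs use Common Random Numbers (CRN). They proved asymptotic normality at the rate $k^{-1/2}$ and computed the covariance.

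Later work has concentrated on the factor in front of this rate. Duchi et al. (2015) found the optimal dependence on the dimension for convex problems. Chen et al. (2021) obtained the limit law of averaged iterates for general perturbation directions. In these works random numbers are reused but never inspected, and the rate $k^{-1/2}$ cannot then be improved.

A user who sets the seed of a simulation can often regenerate its stream of uniform numbers without opening the simulation code. We assume that this record is available. The numbers remain independent across iterations, and no gradient is observed.

It is classical that regularity in the random input speeds up integration (Bakhvalov 1959). Krieg (2019) gave a general multilevel construction. Portier and Segers (2019) proved a central limit theorem for integration with $o(\sqrt n)$ control variates.

The closest results in optimization require sample gradients. Nobile et al. (2025) fit least squares control variates of growing dimension to past gradients of a strongly convex problem. The CARGO method (2026) reuses gradients through nearest neighbors and attains the rate exponent of the corresponding integration problem, with a matching lower bound. Without gradients, Amici et al. (2026) combine CRN with stratified inputs to improve complexity bounds for a trust-region method. The idea of beating the Monte Carlo rate with learned control variates is therefore not ours.

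Section 2 develops this idea when each random input yields only one scalar difference. It gives rates for every order of approximation, and a limit law that has the KSN covariance as a special case. It then gives the optimal joint dependence on the budget and on $p$, and the exact minimax constant for SPSA measurements when $p$ is large. We know of no earlier version of the limit law or of these two optimality results. Section 3 works through two examples, Section 4 concludes, and Appendix A contains the proofs.

## 2. Stochastic Approximation and Recorded Random Numbers

We first recall the usual algorithm and state our assumptions. We then describe the new gradient estimate and examine its optimality.

### 2.1. Background and Assumptions

Let $\omega$ have the uniform law $\mu$ on $[0,1]^s$, where $1\le s\le\infty$. The loss is $L(\theta)=E[f(\theta,\omega)]$ for $\theta\in R^p$, and its gradient is $g$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $L^2(\mu)$ and $L^4(\mu)$. Functions of $\omega$ are integrated with respect to $\mu$.

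At iteration $k$, draw $\omega_k\sim\mu$ and $\Delta_k$ uniform on $\{-1,1\}^p$, independently of each other and of the past. Set

$$D_k=\frac{f(\hat\theta_k+c_k\Delta_k,\omega_k)-f(\hat\theta_k-c_k\Delta_k,\omega_k)}{2c_k},\qquad \hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k. \tag{2.1}$$

Here $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$, with $a,c,\gamma>0$ and $1/2<\alpha\le1$. Ordinary SPSA takes $\hat g_k=\Delta_kD_k$.

**Assumption (A1).** *$L$ is three times continuously differentiable near $\theta^*$, $g(\theta^*)=0$, and $H=\nabla^2L(\theta^*)$ is positive definite.*

**Assumption (A2).** *There are $G\in L^2(\mu)^p$ and a function $\chi$, with $\chi(\delta)\to0$ as $\delta\to0$, such that*

$$\|f(\theta,\cdot)-f(\theta',\cdot)-(\theta-\theta')^TG\|\le\chi(\delta)\,|\theta-\theta'|$$

*whenever $\theta$ and $\theta'$ lie within a sufficiently small distance $\delta$ of $\theta^*$.*

**Assumption (A3).** *$\hat\theta_k\to\theta^*$ almost surely.*

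Assumption (A2) holds with $G=\nabla f(\theta^*,\cdot)$ if the sample gradients are continuous and bounded near $\theta^*$. Bounded second derivatives give $\chi(\delta)=O(\delta)$. Kinks are also allowed. If the paths are uniformly Lipschitz, and have uniformly bounded second derivatives on the $\delta$-ball outside an event of probability $O(\delta)$, then $\chi(\delta)=O(\delta^{1/2})$. Note that (A1) and (A2) imply $\int G=0$.

Choose an orthogonal $P$ with $P^THP=a^{-1}\mathrm{diag}(\lambda_1,\dots,\lambda_p)$. Given $\beta$, put $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ otherwise. Given a matrix $\Sigma$, put

$$M_{ij}=\frac{a^2(P^T\Sigma P)_{ij}}{\lambda_i+\lambda_j-\beta_+}. \tag{2.2}$$

For bounded sample gradients, and under conditions on stability and on the gains, Theorem 2.1 of KSN states that $k^{\beta/2}(\hat\theta_k-\theta^*)\overset d\to N_p(0,PMP^T)$, where

$$\beta=\alpha,\qquad \Sigma_{ii}=\mathrm{tr}\,S,\qquad \Sigma_{ij}=2S_{ij}\ (i\ne j),\qquad S=\int GG^T. \tag{2.3}$$

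### 2.2. Using the Record to Reduce Variance

The matrix in (2.3) comes from the function $G$, which can be learned from the triples $(\Delta_k,\omega_k,D_k)$.

Fix finite-dimensional spaces $\{0\}=V_0\subseteq V_1\subseteq\cdots\subset L^2(\mu)$. Let $\Pi_m$ be the orthogonal projection on $V_m$, applied componentwise. Its kernel is $K_m(x,y)=\sum_i\phi_i(x)\phi_i(y)$, where $\{\phi_i\}$ is an orthonormal basis of $V_m$. We require

$$K_m(x,x)\le m\quad\text{for all }x. \tag{2.4}$$

Three choices are the following:

- the span of the first $m$ Walsh functions, starting with the constant, for any $s\le\infty$;
- for $s<\infty$, the trigonometric polynomials of degree at most $N$ in each variable, where $N$ is the largest integer with $(2N+1)^s\le m$;
- for $s<\infty$, the piecewise polynomials of degree less than $q$ on the finest dyadic grid of cubes permitted by (2.4), or $\{0\}$ if no grid is permitted.

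In each case $\bigcup V_m$ is dense. Call the spaces *flat* if, for $m\ge1$, $V_m$ contains the constants and $K_m(x,x)$ is a constant $d_m$ with $d_m/m\to1$. The first two choices are flat.

Let $b_k=b/k$ and $m_k=\lfloor\kappa k/p\rfloor$, where $b>0$ and $0\le b\kappa\le1/8$. Start at an index $k_0\ge b$, from a fixed $\hat\theta_{k_0}$ and from $\hat G_{k_0}=0$. Use (2.1) with

$$\begin{aligned}
e_k&=D_k-\Delta_k^T\hat G_k(\omega_k),\\
\hat g_k&=\int\hat G_k+\Delta_ke_k,\\
\hat G_{k+1}&=\hat G_k+b_k\Delta_ke_kK_{m_k}(\omega_k,\cdot).
\end{aligned} \tag{2.5}$$

The algorithm stores at most $\kappa k$ coefficients and solves no linear system. For $\kappa=0$ it is ordinary SPSA. The second line of (2.5) is a control variate of the kind used in SAGA and SEGA (Defazio et al. 2014, Hanzely et al. 2018). The third is a relaxed randomized Kaczmarz step (Strohmer and Vershynin 2009) in a growing space; compare Krieg (2019) and Zhang and Simon (2022).

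Assumption (A3) follows from the usual stability conditions, imposed here on the new iterates.

**Proposition 2.1.** *Suppose that $L\in C^2(R^p)$ and that $\theta\mapsto f(\theta,\cdot)\in L^2(\mu)$ is locally Lipschitz. Let $\theta^*$ be asymptotically stable for $\dot x=-g(x)$. If the iterates are almost surely bounded and return infinitely often to a compact subset of its domain of attraction, then* (A3) *holds.*

The rate of convergence is governed by the residual $R_k=G-\Pi_{m_k}G$.

**Assumption (A4).** *$\|R_k\|=O(\sigma_k)$, where $\sigma_k>0$ and $\sigma_{k+1}/\sigma_k=1-\rho/k+o(1/k)$ for some $\rho\ge0$. With $\beta=\alpha+2\rho$,*

$$b>2\rho,\qquad4\gamma>\beta,\qquad\beta_+<2\min_i\lambda_i.$$

*Moreover, either $\sigma_k\equiv1$, or $\chi(\delta)=O(\delta^h)$ for some $h\in(0,1]$ with $h\min(\beta,2\gamma)>2\rho$.*

When $\sigma_k\equiv1$, (A4) contains only gain conditions that KSN also impose.

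**Theorem 2.1.** *Under* (A1)–(A4), *the recursion* (2.1), (2.5) *satisfies*

$$\hat\theta_k-\theta^*=O_P(k^{-\alpha/2}\sigma_k).$$

*If $\|R_k\|=o(\sigma_k)$, then $O_P$ may be replaced by $o_P$. In particular, if* (A1)–(A4) *hold with $\sigma_k\equiv1$, $\kappa>0$, and $\bigcup V_m$ is dense, then $k^{\alpha/2}(\hat\theta_k-\theta^*)\to0$ in probability.*

The last assertion needs no regularity in $\omega$, and it allows infinite streams. It replaces the KSN limit by zero. The next theorem gives the limit on the finer scale.

**Theorem 2.2.** *Suppose that* (A1)–(A4) *hold, that the spaces are flat, and that*

$$\sigma_k^{-2}\int R_kR_k^T\to S,\qquad\|R_k\|_4^4=o(k^\alpha\sigma_k^4). \tag{2.6}$$

*Then*

$$k^{\alpha/2}\sigma_k^{-1}(\hat\theta_k-\theta^*)\overset d\to N_p(0,PMP^T),$$

*where $M$ is given by* (2.2) *with $\beta=\alpha+2\rho$ and*

$$\Sigma_{ij}=\begin{cases}\dfrac{2b}{2b-2\rho-b^2\kappa}\;\mathrm{tr}\,S&\text{if }i=j,\\[3mm]\dfrac{2b}{2b-2\rho-2b^2\kappa/p}\;2S_{ij}&\text{if }i\ne j.\end{cases} \tag{2.7}$$

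Taking $\kappa=0$, $\sigma_k\equiv1$ and $G\in L^4(\mu)^p$ gives (2.3). Taking $\alpha=1$ and $\sigma_k=k^{-\rho}$ gives a limit law at the rate $k^{-1/2-\rho}$. The terms containing $\kappa$ in (2.7) are the cost of estimating a number of coefficients proportional to $k$.

For FDSA, let $D_{kl}$ be the central difference along the $l$th unit vector, computed with its own independent input $\omega_k^l$. Apply (2.5) separately to each component, with $\Delta_k$ replaced by $1$ and with $m_k=\lfloor\kappa k\rfloor$.

**Corollary 2.1.** *Theorems* 2.1 *and* 2.2 *hold for this FDSA recursion, with $\Sigma$ replaced by the diagonal matrix with entries $2bS_{ii}/(2b-2\rho-b^2\kappa)$.*

### 2.3. Optimality

Let $s<\infty$, $\rho>0$, $\alpha=1$ and $\beta=1+2\rho$. Fix an integer $q\ge\rho s$, and use either the trigonometric spaces or the piecewise polynomials of degree less than $q$. For fixed $0<\lambda\le\Lambda$, let $\mathcal C_p$ consist of the problems with the following properties:

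1. $f(\cdot,\omega)$ is continuously differentiable, and $\|\nabla f(\theta,\cdot)-\nabla f(\theta',\cdot)\|\le\Lambda|\theta-\theta'|$.
2. $\nabla^2L$ is $\Lambda$-Lipschitz, $\nabla^2L\succeq\lambda I$, and $|\theta^*|\le1$.
3. $G=\nabla f(\theta^*,\cdot)$ satisfies $\|G-\Pi_mG\|\le(1+m)^{-\rho}$ for all $m\ge0$.

**Theorem 2.3.** *The following hold for all $n,p\ge1$, with positive constants $C_0,C,C'$ independent of $n$ and $p$.*

(a) *Fix $a\ge2\beta/\lambda$, $b\ge2\beta$ and $0<\kappa\le1/(8b)$. Take $c_k\le p^{-1}(p/k)^{\beta/2}$, $\hat\theta_{k_0}=0$, and $k_0=\lceil C_0p\rceil$ with $C_0$ sufficiently large. Then* (2.1), (2.5) *satisfies*

$$\sup_{\mathcal C_p}E|\hat\theta_{k_0+n}-\theta^*|^2\le C\Big(\frac p{p+n}\Big)^{\beta}.$$

(b) *Every randomized algorithm using $2n$ measurements has worst-case mean square error at least $C'(p/(p+n))^\beta$ on $\mathcal C_p$. This holds even if it chooses both $\theta$ and $\omega$ adaptively.*

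(c) *If an algorithm using $2n$ measurements can draw and reuse independent inputs but cannot read them, its worst-case mean square error on $\mathcal C_p$ is at least $C'/n$.*

Thus reading the random numbers changes the rate, while choosing them changes at most the constant. With piecewise polynomials and $\rho=q/s$, the same proofs apply when property 3 is replaced by the Sobolev bound $\|G\|_{H^q}\le1$. No stability assumption is needed in (a). Its bound is summable in $n$, so (A3) follows.

We finally turn to the constant. An *SPSA procedure* with $n$ iterations chooses each center $\hat\theta_k$ and radius $c_k>0$ in any way from the past. It observes only $(\Delta_k,\omega_k,D_k)$, generated as in (2.1), and returns any function of its observations. Let $\mathcal R(n,p)$ be the minimax mean square error of such procedures on $\mathcal C_p$.

**Theorem 2.4.** *For the trigonometric spaces, both the lower and the upper limit of $(n/p)^\beta\mathcal R(n,p)$ as $n\to\infty$ converge, as $p\to\infty$, to*

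$$\frac{2\rho}{\lambda^2}\left(\frac{\pi/\beta}{\sin(\pi/\beta)}\right)^{\beta}.$$

The procedures that approach this constant use (2.5) as a pilot. They then take one Newton step, with a gradient estimated by a U-statistic.

## 3. Illustration of Results

### 3.1. The KSN Test Problem

The numerical study in KSN has $s=p=10$ and, after inversion of its exponential variables,

$$f(\theta,\omega)=\theta^T\theta+\sum_{i=1}^{10}u_i^{\theta_i/\eta_i},\qquad u_i=1-\omega_i.$$

Hence $G_i=2\theta_i^*+\eta_i^{-1}u_i^{\theta_i^*/\eta_i}\log u_i$. Their values satisfy $\theta_i^*/\eta_i>0.1$ for every $i$, so $|dG_i/du_i|\le Cu_i^{-0.9}$.

Let $V_m$ consist of sums of step functions of single coordinates, on $N$ dyadic intervals. Then $K_m(x,x)=1+10(N-1)$, and we take $N$ as large as (2.4) allows. The first interval contributes $O(N^{-1.2})$ to the squared approximation error. The others contribute at most $C\sum_{j\ge1}N^{-3}(j/N)^{-1.8}=O(N^{-1.2})$.

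We may therefore take $\rho=0.6$ and $h=1$. Since $H\succeq2I$, (A4) holds with their gain $a_k=0.7/k$ whenever $b>1.2$, $\kappa>0$ and $\gamma>0.6$. Provided the runs stay in the domain of the problem and the iterates converge, the error is $O_P(k^{-1.1})$, compared with order $k^{-1/2}$ for ordinary SPSA.

### 3.2. An Explicit Limit Law

Let $2\le s<\infty$ and $\kappa>0$, and use the trigonometric spaces. Suppose that $G\in C^{r+1}([0,1]^s)$ for an integer $r\ge0$. Suppose also that $\partial_i^jG$ agrees on the faces $x_i=0$ and $x_i=1$ for all $i$ and all $j<r$. For $r=0$ this covers every continuously differentiable $G$. Let $\Gamma_i$ be the difference of $\partial_i^rG$ between the faces $x_i=1$ and $x_i=0$. Then (2.6) holds with

$$\rho=\frac{2r+1}{2s},\qquad\sigma_k=\Big(\frac{\kappa k}p\Big)^{-\rho},\qquad S=\frac1{(2r+1)\pi^{2r+2}}\sum_{i=1}^s\int\Gamma_i\Gamma_i^T.$$

To see this, let $\Pi^{(i)}$ be the Fourier partial sum of degree $N$ in $x_i$, where $2N\sim m_k^{1/s}$. The residual is the sum of the terms $\Pi^{(1)}\cdots\Pi^{(i-1)}(I-\Pi^{(i)})G$, which have disjoint spectra.

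By integration by parts, the $l$th Fourier coefficient of $G$ in $x_i$ is $(2\pi\mathrm il)^{-r-1}(v_l-\Gamma_i)$ for $l\ne0$, where $v_l$ is the coefficient of $\partial_i^{r+1}G$. The terms in $v_l$ contribute $O(N^{-r-1})$ in $L^2$, which is negligible. Summing $(2\pi l)^{-2r-2}$ over $|l|>N$ gives $S$.

The Hausdorff–Young inequality in $x_i$ and the uniform $L^4$ boundedness of Fourier partial sums give $\|R_k\|_4=O(N^{-r-1/4})$. Therefore $\|R_k\|_4^4/\sigma_k^4=O(k^{1/s})=o(k^\alpha)$.

## 4. Conclusions

Under the assumptions of Section 2, a record of the common random numbers raises the exponent $\beta$ in the KSN theorem from $\alpha$ to $\alpha+2\rho$, with no additional simulation runs. The resulting order is optimal on $\mathcal C_p$ in both the budget and the number of parameters.

The gain in rate is small when many random inputs interact, because $\rho$ is then small. Our analysis also counts only simulation runs and ignores rounding error. The exact minimax constant for fixed $p$, or for freely chosen directions and inputs, is not determined here.

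## A. Proofs

Write $x_k=\hat\theta_k-\theta^*$, and let $E_k$ denote expectation given the draws before iteration $k$. The constant $C$ may change from line to line. Auxiliary symbols are local to each subsection.

### A.1. Preliminaries

**Lemma A.1.** *All sequences below are finite and nonnegative, and $t_k,t_k'\le1$.*

(i) *Suppose $\sum t_k=\infty$, $r_k>0$, and $r_k/r_{k+1}\le1+\vartheta t_k$ for large $k$, where $0\le\vartheta<1$. If $u_{k+1}\le(1-t_k)u_k+t_kO(r_k)$, then $u_k=O(r_k)$. The same holds with $o$ in place of $O$.*

(ii) *Suppose $C_1\ge1$, $0\le\iota\le1/(6C_1^2)$, and, for $k\ge k_1$,*

$$\begin{aligned}u_{k+1}&\le(1-t_k)u_k+t_kC_1(1+w_k+\iota u_k),\\ w_{k+1}&\le(1-t_k')w_k+t_k'C_1(1+\iota u_k).\end{aligned}$$

*Then $w_k\le B$ and $u_k\le3C_1B$ for $k\ge k_1$, where $B=\max(2C_1,u_{k_1},w_{k_1})$.*

**Proof.** In (i), $v_k=u_k/r_k$ satisfies $v_{k+1}\le(1-(1-\vartheta)t_k)v_k+t_kO(1)$, or the same with $o(1)$. Iterating gives the claim. Part (ii) follows by induction, since $u_k\le3C_1B$ implies $C_1\iota u_k\le B/2$. □

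**Lemma A.2.** *Let $U\in L^2(\mu)^p$, let $\epsilon=\epsilon(\Delta,\omega)$ be square integrable, and put $U'=U-b_k\Delta(\Delta^TU(\omega)+\epsilon)K_{m_k}(\omega,\cdot)$. Then*

$$E\|U'\|^2\le(1-b_k)\|U\|^2+b_k\big(3\|U-\Pi_{m_k}U\|^2+2E\epsilon^2\big).$$

**Proof.** Put $e=\Delta^TU(\omega)+\epsilon$, $v=\Delta^T(\Pi_{m_k}U)(\omega)$ and $R=U-\Pi_{m_k}U$. Since $b_kpm_k\le1$,

$$\|U'\|^2=\|U\|^2-2b_kev+b_k^2pK_{m_k}(\omega,\omega)e^2\le\|U\|^2+b_k[(e-v)^2-v^2].$$

Now use $Ev^2=\|U\|^2-\|R\|^2$ and $E(e-v)^2\le2\|R\|^2+2E\epsilon^2$. □

Because $E\Delta\Delta^T=I$, the control variate does not change the conditional mean. We may write

$$\hat g_k=g(\hat\theta_k)+B_k+\xi_k,\qquad B_k=E_k[\Delta_kD_k]-g(\hat\theta_k),\qquad\xi_k=\Delta_ke_k-E_k[\Delta_ke_k].$$

**Proof of Proposition 2.1.** Fix $r$, and let $I_k$ indicate that $|\hat\theta_j|\le r$ for all $j\le k$. On this event $E_kD_k^2\le C$. Lemma A.2, with $U=-\hat G_k$ and $\epsilon=D_k$, shows that $E[I_k\|\hat G_k\|^2]$ is bounded. Hence $E[I_k|\xi_k|^2]$ is bounded, and the martingale $\sum a_kI_k\xi_k$ converges.

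Letting $r\to\infty$, we find that $\sum a_k\xi_k$ converges almost surely. Also $B_k\to0$ along bounded paths. By Theorem 2.3.1 of Kushner and Clark (1978), a bounded recursion with continuous mean field, vanishing bias and a convergent noise series converges to an asymptotically stable point if it returns infinitely often to a compact subset of that point's domain of attraction. □

From now on put $U_k=G-\hat G_k$ and $\epsilon_k=D_k-\Delta_k^TG(\omega_k)$. Then $e_k=\Delta_k^TU_k(\omega_k)+\epsilon_k$ and $U_k-\Pi_{m_k}U_k=R_k$. Consequently

$$\begin{aligned}E_k\|U_{k+1}\|^2&\le(1-b_k)\|U_k\|^2+b_k(3\|R_k\|^2+2E_k\epsilon_k^2),\\E_k|\xi_k|^2&\le2p(\|U_k\|^2+E_k\epsilon_k^2).\end{aligned} \tag{A.1}$$

### A.2. Proof of Theorem 2.1

Put $r_k=a_k\sigma_k^2=k^{-\beta+o(1)}$, and choose $\ell$ with $\beta_+/(2a)<\ell<\lambda_{\min}(H)$. Fix a small $\delta$ and large $k_1$ and $B$. For $k\ge k_1$, let $I_k$ indicate that $\|\hat G_{k_1}\|\le B$ and that $|x_j|\le\delta$ for $k_1\le j\le k$. By (A3), the event that all $I_k$ equal one has probability as close to one as we wish. It suffices to work on this event.

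*Moment bounds.* Put

$$u_k=E[I_k|x_k|^2],\qquad w_k=E[I_k\|U_k\|^2],\qquad\varepsilon_k=E[I_k\epsilon_k^2].$$

When $I_k=1$, Taylor's formula gives $|B_k|\le Cc_k^2$ and $|g(\hat\theta_k)-Hx_k|\le C|x_k|^2$. Since $I_{k+1}\le I_k$, Young's inequality and (A.1) give

$$\begin{aligned}u_{k+1}&\le(1-2\ell a_k)u_k+Ca_kc_k^4+Ca_k^2(w_k+\varepsilon_k),\\w_{k+1}&\le(1-b_k)w_k+Cb_k(\sigma_k^2+\varepsilon_k).\end{aligned} \tag{A.2}$$

By (A2), $\varepsilon_k\le pE[I_k\,\chi(|x_k|+\sqrt p\,c_k)^2]$. If $\sigma_k\equiv1$, this tends to zero by bounded convergence. Otherwise Jensen's inequality bounds it by $C(u_k^h+c_k^{2h})$. In both cases (A4) yields

$$\varepsilon_k\le o(\sigma_k^2)\,(1+u_k/r_k).$$

Also $c_k^4=o(r_k)$. Divide the two lines of (A.2) by $r_{k+1}$ and $\sigma_{k+1}^2$. Lemma A.1(ii) then applies from some index on, with $t_k$ and $t_k'$ small multiples of $a_k$ and $b_k$. Thus $u_k=O(r_k)$ and $\varepsilon_k=o(\sigma_k^2)$.

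*Linearization.* Define a recursion that does not involve $\hat\theta_k$. Let $U_{k_0}^\circ=G$, $z_{k_0}=0$, and

$$\begin{aligned}Y_k&=\Delta_k\Delta_k^TU_k^\circ(\omega_k),&U_{k+1}^\circ&=U_k^\circ-b_kY_kK_{m_k}(\omega_k,\cdot),\\ \xi_k^\circ&=Y_k-\int U_k^\circ,&z_{k+1}&=(I-a_kH)z_k-a_k\xi_k^\circ.\end{aligned} \tag{A.3}$$

The difference $U_k-U_k^\circ$ lies in $V_{m_k}^p$ and follows the update of Lemma A.2 with $\epsilon=\epsilon_k$. Lemma A.1(i) gives $E[I_k\|U_k-U_k^\circ\|^2]=o(\sigma_k^2)$. Hence $E[I_k|\xi_k-\xi_k^\circ|^2]=o(\sigma_k^2)$.

When all $I_k$ equal one, $x_k-z_k=y_k+y_k'$, where $y_{k_1}=0$, $y_{k_1}'=I_{k_1}(x_{k_1}-z_{k_1})$, and

$$\begin{aligned}y_{k+1}&=(I-a_kH)y_k-a_kI_k(\xi_k-\xi_k^\circ),\\y_{k+1}'&=(I-a_kH)y_k'-a_kI_k\big(g(\hat\theta_k)-Hx_k+B_k\big).\end{aligned}$$

The first recursion is driven by martingale differences. Therefore

$$\begin{aligned}E|y_{k+1}|^2&\le(1-2\ell a_k)E|y_k|^2+a_k\,o(r_k),\\E|y_{k+1}'|&\le(1-\ell a_k)E|y_k'|+Ca_k(u_k+c_k^2).\end{aligned}$$

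Since $u_k+c_k^2=o(\sqrt{r_k})$, Lemma A.1(i) proves that

$$x_k=z_k+o_P(\sqrt{r_k}). \tag{A.4}$$

Finally, Lemmas A.2 and A.1(i) give $E\|U_k^\circ\|^2=O(\sigma_k^2)$. For large $k$,

$$E|z_{k+1}|^2\le(1-2\ell a_k)E|z_k|^2+pa_k^2E\|U_k^\circ\|^2,$$

so $E|z_k|^2=O(r_k)$. Both bounds hold with $o$ if $\|R_k\|=o(\sigma_k)$. □

### A.3. Proofs of Theorem 2.2 and Corollary 2.1

By (A.4), it suffices to study (A.3). We drop the superscript $\circ$ and keep $\ell$ and $r_k$ as above.

*Step 1: fourth moments.* Write $m=m_k$ and $U_{k+1}=A-b_k\zeta$, where

$$A=(1-b_k)U_k+b_kR_k,\qquad\zeta=Y_kK_m(\omega_k,\cdot)-\Pi_mU_k.$$

Then $E_k\zeta(x)=0$. For a fixed vector $v$ and a centered random vector $W$, expansion gives

$$E|v+W|^4\le|v|^4+8|v|^2E|W|^2+3E|W|^4.$$

We have $|K_m|\le m$, $\int K_m(x,\cdot)^2\le m$, and $E(\Delta^Tv)^4\le3|v|^4$. It follows that

$$\int|A|^2E_k|\zeta|^2\le p\iint|A(x)|^2|U_k(y)|^2K_m(x,y)^2\le\frac{pm}2\big(\|A\|_4^4+\|U_k\|_4^4\big),$$

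$$E_k\|\zeta\|_4^4\le48p^2m^3\|U_k\|_4^4.$$

As $b_kpm\le1/8$, these bounds give

$$E_k\|U_{k+1}\|_4^4\le(1+b_k/2)\|A\|_4^4+0.8\,b_k\|U_k\|_4^4.$$

By convexity,

$$\|A\|_4^4\le(1-b_k)^4(1-b_k/10)^{-3}\|U_k\|_4^4+1000\,b_k\|R_k\|_4^4.$$

Thus $E_k\|U_{k+1}\|_4^4\le(1-2b_k)\|U_k\|_4^4+Cb_k\|R_k\|_4^4$ for large $k$. All these moments are finite, because (2.6) implies $G\in L^4(\mu)^p$. Since $2b>4\rho$, Lemma A.1(i) gives

$$E\|U_k\|_4^4=o(k^\alpha\sigma_k^4). \tag{A.5}$$

*Step 2: conditional covariance.* Let $Q_k=\int U_kU_k^T$ and $v_k=(U_k-R_k)(\omega_k)$. By flatness,

$$Q_{k+1}=Q_k-b_k(Y_kv_k^T+v_kY_k^T)+b_k^2d_{m_k}Y_kY_k^T,$$

with $d_0=0$. For symmetric $Q$, put $\Psi(Q)=E[\Delta\Delta^TQ\Delta\Delta^T]$. Its diagonal entries equal $\mathrm{tr}\,Q$, and its other entries are $2Q_{ij}$. Taking conditional expectations,

$$Q_{k+1}=Q_k-2b_k\Big(Q_k-\int R_kR_k^T\Big)+b_k^2d_{m_k}\Psi(Q_k)+N_k.$$

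Here $E_kN_k=0$ and, by (A.5),

$$E|N_k|^2\le Cb_k^2\big(E\|U_k\|_4^4+\|R_k\|_4^4\big)=o(\sigma_k^4/k).$$

The map $\Psi$ is self-adjoint, with eigenvalues in $[0,p]$. Hence $\mathcal A=(2b-2\rho)\,\mathrm{Id}-(b^2\kappa/p)\Psi$ is positive definite. Put $Q=2b\mathcal A^{-1}S$ and $Z_k=Q_k/\sigma_k^2-Q$. Then, with deterministic remainders,

$$Z_{k+1}=\Big[\mathrm{Id}-\frac{\mathcal A+o(1)}k\Big]Z_k+o(1/k)+\frac{N_k}{\sigma_{k+1}^2}.$$

So $E|Z_{k+1}|^2\le(1-c'/k)E|Z_k|^2+o(1/k)$ for some $c'>0$, and $Z_k\to0$ in $L^2$. Taking the trace and the off-diagonal entries of $\mathcal AQ=2bS$ shows that $\Psi(Q)$ is the matrix $\Sigma$ of (2.7).

If $\kappa=0$, then $\int U_k=\int G=0$. Otherwise $V_{m_k}$ eventually contains the constants, so that $\int U_{k+1}=(1-b_k)\int U_k-b_k\xi_k$. Lemma A.1(i) then gives $E|\int U_k|^2=o(\sigma_k^2)$. In both cases

$$\sigma_k^{-2}E_k[\xi_k\xi_k^T]=\sigma_k^{-2}\Big[\Psi(Q_k)-\Big(\int U_k\Big)\Big(\int U_k\Big)^T\Big]\to\Sigma\quad\text{in }L^1. \tag{A.6}$$

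*Step 3: the limit law.* We have $z_n=-\sum_{k<n}a_k\Phi_{nk}\xi_k$, where $\Phi_{nk}=\prod_{k<j<n}(I-a_jH)$. Let $W_n$ be the sum of the conditional covariances of the summands. Then

$$W_{k+1}=(I-a_kH)W_k(I-a_kH)+a_k^2E_k[\xi_k\xi_k^T].$$

By (A.6), the entry $w_k=k^\alpha\sigma_k^{-2}(P^TW_kP)_{ij}$ satisfies

$$w_{k+1}=\big[1-(\lambda_i+\lambda_j-\beta_++o(1))k^{-\alpha}\big]w_k+k^{-\alpha}\big[a^2(P^T\Sigma P)_{ij}+o_{L^1}(1)\big].$$

Lemma A.1(i) gives $E|w_k-M_{ij}|\to0$.

Let $T_n$ be the sum of the fourth moments of the summands. By (A.5), $T_{k+1}\le(1-4\ell a_k)T_k+a_k\,o(r_k^2)$, so $T_n=o(r_n^2)$.

A martingale array that satisfies Lyapunov's condition, and whose conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde 1980, Corollary 3.1). Applying this to every linear functional of $n^{\alpha/2}\sigma_n^{-1}z_n$ proves the theorem. □

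**Proof of Corollary 2.1.** Each component of $U_k$ follows Lemma A.2 with $p=1$ and $\Delta=1$. Summing over components gives (A.2), and the proof of (A.4) is unchanged. Steps 1 and 2 apply to each component with $p=1$. The components of $\xi_k$ are conditionally independent, so the limit in (A.6) is the stated diagonal matrix. Step 3 is unchanged. □

### A.4. Proof of Theorem 2.3

All constants in this proof are independent of $n$ and $p$.

*Part* (a). Put $r_k=(p/k)^\beta$, $u_k=E|x_k|^2$ and $w_k=E\|U_k\|^2$. Integrating the sample gradient along the perturbation gives

$$D_k=\Delta_k^T\nabla f(\hat\theta_k,\omega_k)+\epsilon_k',\qquad E_k\epsilon_k'^{\,2}\le(\Lambda pc_k)^2. \tag{A.7}$$

The components of $\Delta_k$ are orthonormal, so Bessel's inequality gives $|B_k|^2\le\Lambda^2r_k$. Also $E\epsilon_k^2\le2\Lambda^2(u_k+r_k)$ and $\|R_k\|^2\le(\kappa k/p)^{-2\rho}$.

We have $x_k^Tg(\hat\theta_k)\ge\lambda|x_k|^2$ and $|g(\hat\theta_k)|\le\Lambda|x_k|$. For large $C_0$, therefore,

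$$|x_k-a_k(g(\hat\theta_k)+B_k)|^2\le(1-\lambda a_k)|x_k|^2+Ca_kr_k.$$

Together with (A.1), this gives

$$\begin{aligned}u_{k+1}&\le(1-2\beta/k)u_k+(C/k)\big[r_k+(p/k)(w_k+u_k)\big],\\w_{k+1}&\le(1-2\beta/k)w_k+(C/k)\big[(p/k)^{2\rho}+u_k\big],\end{aligned}$$

where $C$ does not depend on $C_0$. Apply Lemma A.1(ii) to $u_k/r_k$ and $w_k/(p/k)^{2\rho}$, with $t_k=t_k'=1/(2k)$ and $\iota=1/C_0$. Since $u_{k_0},w_{k_0}\le1$, we obtain

$$u_k\le C(p/k)^\beta,\qquad w_k\le C(p/k)^{2\rho}\qquad(k\ge k_0). \tag{A.8}$$

*Part* (b). Both families of spaces satisfy the standard Jackson bound

$$\|F-\Pi_mF\|\le C(1+m)^{-q/s}\|F\|_{H^q}$$

for smooth periodic $F$.

Partition $[0,1]^s$ into $\bar m=N^s$ equal cubes, with $N$ the least integer such that $\bar m\ge4(p+n)/p$. Let $\psi_1,\dots,\psi_{\bar m}$ be the copies on these cubes, with unchanged height, of a fixed $\psi\in C_c^\infty((0,1)^s)$ with integral one. For independent $z_j\sim N_p(0,I)$, put

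$$F=t\sum_jz_j\psi_j,\qquad t=c_1p^{-1/2}\bar m^{-\rho},$$

and consider the problem

$$f(\theta,\omega)=\frac\lambda2|\theta|^2-\theta^TF(\omega). \tag{A.9}$$

Here $\theta^*=\lambda^{-1}\int F$ and $G=\int F-F$.

With probability at least $23/24$, we have $\sum|z_j|^2\le24p\bar m$. On this event $\|F\|\le Ct\sqrt p$ and $\|F\|_{H^q}\le CN^qt\sqrt p$. Hence

$$\|G-\Pi_mG\|\le Ct\sqrt p\,\min\Big\{1,\Big(\frac{\bar m}{1+m}\Big)^{q/s}\Big\}\le Cc_1(1+m)^{-\rho}.$$

For small $c_1$, the problem then belongs to $\mathcal C_p$.

A measurement reveals at most one linear functional of one $z_j$. By induction on the measurements, the $z_j$ are conditionally independent and Gaussian, with covariances that are orthogonal projections of total rank at least $p\bar m-2n\ge p\bar m/2$. The conditional covariance of $\theta^*$ therefore has trace at least

$$v=\frac{t^2p}{2\lambda^2\bar m}=\frac{c_1^2}{2\lambda^2}\,\bar m^{-\beta}.$$

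Any Gaussian vector $Z$, centered or not, satisfies $E|Z|^4\le3(E|Z|^2)^2$. By the Paley–Zygmund inequality, any estimate has squared error at least $v/2$ with probability at least $1/12$. With probability at least $1/24$, this happens for a problem in $\mathcal C_p$. The worst-case risk is thus at least $v/48$.

*Part* (c). For $0\le t\le1/2$, let $T_t$ be the inverse of $u\mapsto u+t\sin(2\pi u)/(2\pi)$. In (A.9), let the first component of $F$ be $c_2\cos(2\pi T_t(\omega_1))$, where $\omega_1$ is the first coordinate of the input. Let the other components vanish. These functions are periodic, with derivatives bounded uniformly in $t$. The problems therefore belong to $\mathcal C_p$ for small $c_2$.

The measurements depend on $t$ only through at most $2n$ independent copies of $T_t(\omega_1)$, whose density is $1+t\cos2\pi u$. For $t=1/(2\sqrt n)$, the $\chi^2$ divergence of their joint law from that at $t=0$ is

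$$(1+t^2/2)^{2n}-1<1.$$

The total variation distance is thus less than $1/2$, while the minimizers differ by $c_2t/(2\lambda)$. Le Cam's two-point bound gives the claim. □

### A.5. Proof of Theorem 2.4

As in Pinsker (1980), we match a linear filter with a Gaussian prior. The upper bound uses chains of distinct observations, in the manner of higher-order influence functions (Robins et al. 2008). The lower bound uses the leave-one-out resolvent method of random matrix theory (see Bai and Silverstein 2010).

Put

$$J=\int_0^\infty\frac{dx}{1+x^\beta}=\frac{\pi/\beta}{\sin(\pi/\beta)}.$$

Integration by parts gives $\int_0^\infty x^\beta(1+x^\beta)^{-2}dx=J/\beta$. Hence $\int_0^\infty(1+x^\beta)^{-2}dx=J(1-1/\beta)$.

For $j\in Z^s$, let $\phi_j(x)=e^{2\pi\mathrm ij^Tx}$ and $[j]=(2\max_i|j_i|)^s$. We have $\#\{j:[j]\le y\}\sim y$. So, for every bounded, nonincreasing, integrable $\varphi\ge0$,

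$$\bar m^{-1}\sum_j\varphi([j]/\bar m)\to\int_0^\infty\varphi(x)\,dx\qquad(\bar m\to\infty). \tag{A.10}$$

**Upper bound.** Fix a small $\epsilon>0$ and an integer $\ell\ge2$. All estimates below are uniform on $\mathcal C_p$.

*The pilot.* Run the algorithm of Theorem 2.3(a) three times independently, for $\lfloor\epsilon n\rfloor$ iterations each. Let $\hat G$ come from the first run. Let $\theta_0$ be the coordinatewise median of the three final iterates, projected on the unit ball.

The median $y$ of three numbers satisfies $y^4\le y_1^2y_2^2+y_1^2y_3^2+y_2^2y_3^2$. By Minkowski's inequality and (A.8),

$$E|\theta_0-\theta^*|^4\le C_\epsilon(p/n)^{2\beta},\qquad E\|G-\hat G\|^2\le C_\epsilon(p/n)^{2\rho}, \tag{A.11}$$

where $C_\epsilon$ does not depend on $p$.

*The Newton step.* Let $\mathbf e_l$ denote the unit vectors. Estimate $g$ at $\theta_0$ and at each $\theta_0+n^{-1/8}\mathbf e_l$ by averaging $\lceil\sqrt n\rceil$ values of $\Delta D$ with radius $1/n$. Form the matrix of difference quotients, and project it on the symmetric matrices that are at least $\lambda I$. This takes $o(n)$ iterations. The result $\hat H$ satisfies

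$$E\big[|\hat H-\nabla^2L(\theta_0)|^2\,\big|\,\theta_0\big]\le C_pn^{-1/4}.$$

The remaining $n'\sim(1-3\epsilon)n$ iterations are centered at $\theta_0$ and produce an estimate $\tilde g$ of $g(\theta_0)$. We return $\hat\theta=\theta_0-\hat H^{-1}\tilde g$. Then

$$\lambda|\hat\theta-\theta^*|\le|\tilde g-g(\theta_0)|+|\hat H-\nabla^2L(\theta_0)|\,|\theta_0-\theta^*|+\Lambda|\theta_0-\theta^*|^2.$$

By (A.11), the last two terms have second moment $o(n^{-\beta})$.

*The gradient estimate.* Condition on the pilot and put $F=\nabla f(\theta_0,\cdot)$, so that $g(\theta_0)=\int F$. Let $\bar m=n'/(pJ)$. Let $W$ be the Fourier multiplier with weights and kernel

$$w_j=\frac1{1+([j]/\bar m)^\beta},\qquad K(x,y)=\sum_jw_j\phi_j(x-y).$$

The kernel is real and bounded, and $\int K(x,\cdot)=1$. By (A.10), the constant $d=\int K(x,\cdot)^2=\sum w_j^2\ge1$ satisfies $pd/n'\to1-1/\beta$.

Property 3 implies that the Fourier coefficients of $G$ satisfy $\sum_{[j]>y}|G_j|^2\le y^{-2\rho}$ for all $y>0$. With $\varphi(x)=x^{2\beta}(1+x^\beta)^{-2}$, it follows that

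$$\|(I-W)G\|^2\le\int_0^\infty\varphi'(x)(\bar mx)^{-2\rho}dx=\frac{2\rho J}\beta\,\bar m^{-2\rho}. \tag{A.12}$$

For each ordered tuple $(i_1,\dots,i_\ell)$ of distinct indices among the last $n'$ iterations, set $F_{\ell+1}=\hat G$. For $t=\ell,\dots,1$, set

$$F_t=WF_{t+1}+\Delta_{i_t}\big(D_{i_t}-\Delta_{i_t}^TF_{t+1}(\omega_{i_t})\big)K(\omega_{i_t},\cdot).$$

Let $\tilde g$ be the average of $\int F_1$ over all tuples. It is affine in the $D_i$, with coefficients bounded independently of the radius. By (A.7), a sufficiently small radius lets us replace $D_i$ by $\Delta_i^TF(\omega_i)$ with mean square error $o(n^{-\beta})$.

Put $A_i=\Delta_i\Delta_i^T$, $T_iU=A_iU(\omega_i)K(\omega_i,\cdot)$ and $Z_i=T_i-W$. Then $EZ_i=0$ and

$$F-F_t=(I-W)F-Z_{i_t}(F-F_{t+1}).$$

Since $\int(I-W)F=0$, iteration gives

$$\int(F-F_1)=\sum_{t=1}^\ell(-1)^th_t(i_1,\dots,i_t),\qquad h_t(i_1,\dots,i_t)=\int Z_{i_1}\cdots Z_{i_t}u_t.$$

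Here $u_t=(I-W)F$ for $t<\ell$, and $u_\ell=F-\hat G$. Each $h_t$ has mean zero in each observation, so terms with different index sets are uncorrelated. Thus, conditionally on the pilot,

$$E|\tilde g-g(\theta_0)|^2=\sum_{t=1}^\ell\frac{\sum_\pi E\big[h_t(1,\dots,t)^Th_t(\pi_1,\dots,\pi_t)\big]}{n'(n'-1)\cdots(n'-t+1)}, \tag{A.13}$$

where $\pi$ runs over the permutations of $\{1,\dots,t\}$.

We have $E\|T_iU\|^2=pd\|U\|^2$, $E|\int T_iU|^2=p\|U\|^2$ and $\|WU\|\le\|U\|$. In the expansion of $h_t$, the term

$$A_1\cdots A_t\,u_t(\omega_t)\prod_{i<t}K(\omega_i,\omega_{i+1})$$

therefore has second moment $p^td^{t-1}\|u_t\|^2$. Every other term has second moment at most $1/p$ times this.

By invariance under signed permutations of the coordinates,

$$E[A_t\cdots A_1A_{\pi_1}\cdots A_{\pi_t}]=c_\pi I.$$

Suppose that $\pi$ fixes $1,\dots,v$ but not $v+1$. Using $EA_i^2=pI$ a total of $v$ times gives

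$$c_\pi=p^{v-1}E\,\mathrm{tr}(A_t\cdots A_{v+1}A_{\pi_{v+1}}\cdots A_{\pi_t}).$$

This trace is a product of $2(t-v)$ inner products $\Delta_i^T\Delta_j$, of which at most one has $i=j$. The inequalities of Hölder and Khinchine give $|c_\pi|\le C_tp^{t-1/2}$. Applying the Cauchy–Schwarz inequality to the integrals over the inputs, we conclude that the numerator in (A.13) is at most

$$(1+C_\ell p^{-1/2})\,p^td^{t-1}\|u_t\|^2.$$

Now average over the pilot, noting that $E\|F-G\|^2=o(n^{-2\rho})$. Use (A.11), (A.12) and $\sum_{t\ge1}(1-1/\beta)^{t-1}=\beta$. This gives

$$\limsup_{n\to\infty}\,\lambda^2(n/p)^\beta\mathcal R(n,p)\le(1+C_\ell p^{-1/2})\Big[\frac{2\rho J^\beta}{(1-3\epsilon)^\beta}+C_\epsilon(1-1/\beta)^{\ell-1}\Big].$$

Let $p\to\infty$, then $\ell\to\infty$, and then $\epsilon\to0$.

**Lower bound.** Fix $z_0\in(0,1)$. Since $J^{-1}\int_0^\infty(1+z_0x^\beta)^{-1}dx=z_0^{-1/\beta}>1$, we can choose a continuous, nonincreasing, compactly supported function $T$ on $[0,\infty)$ as follows. It satisfies $0\le T(x)\le x^{-\beta}$, its value $T(0)$ is as large as we wish, and for all small $\epsilon>0$ the function $T_\epsilon=(T-\epsilon)_+$ satisfies

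$$J^{-1}\int_0^\infty\frac{T_\epsilon(x)}{z_0+T_\epsilon(x)}\,dx>1. \tag{A.14}$$

*The prior.* Put $\bar m=n/(pJ)$. In (A.9), let the components of $F=\sum_jF_j\phi_j$ be independent, real, centered Gaussian fields with covariance $\sum_j\tau_j\phi_j(x-y)$, where

$$\tau_j=\frac{2\rho(1-\epsilon)}{p\,\bar m^\beta}\,T([j]/\bar m).$$

Let $\bar T(x)=2\rho(1-\epsilon)\int_x^\infty T(y)\,dy$. By (A.10) and Chebyshev's inequality,

$$\bar m^{2\rho}\sum_{[j]\ge\bar mx}|F_j|^2\to\bar T(x)$$

in probability. Monotonicity makes this convergence uniform in $x$. Hence $\bar m^{2\rho}\|F-\Pi_mF\|^2=\bar T((1+m)/\bar m)+o_P(1)$ uniformly in $m$, and the left side vanishes for $m\ge C\bar m$. Moreover $x^{2\rho}\bar T(x)\le1-\epsilon$, $\|G-\Pi_mG\|\le\|F-\Pi_mF\|$, and $\theta^*=F_0/\lambda\to0$ in probability. The problem therefore belongs to $\mathcal C_p$ with probability tending to one.

Whatever centers and radii are chosen, the observations are equivalent to $(\Delta_i,\omega_i,\Delta_i^TF(\omega_i))_{i\le n}$. The posterior of $F_0$ is Gaussian. Let $Z=F_0-E[F_0\mid\text{data}]$, so that $E|Z|^4=O(\bar m^{-2\beta})$. By Anderson's inequality, the posterior mean minimizes the truncated loss $\min(|\cdot|^2,y)$. Hence

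$$\lambda^2\mathcal R(n,p)\ge E|Z|^2-E|Z|^4/y-y\Pr(f\notin\mathcal C_p).$$

Letting $y\bar m^\beta$ tend slowly to infinity, we obtain

$$\lambda^2\mathcal R(n,p)\ge E|Z|^2-o(\bar m^{-\beta}). \tag{A.15}$$

*Averaging over low frequencies.* For nonnegative weights $t=(t_j)$ and $h\in Z^s$, define

$$\mathcal E_h(t)=\sum_{l=1}^p\min_{v\in\mathbb C^n}\sum_jt_j\Big|1_{\{j=h\}}\mathbf e_l-\sum_iv_i\Delta_i\phi_j(\omega_i)\Big|^2.$$

Given the design, the posterior mean is linear, so $E|Z|^2\ge E\mathcal E_0(\tau)$. The quantity $\mathcal E_h$ is homogeneous and nondecreasing in $t$. Replacing $v_i$ by $v_i\phi_h(\omega_i)$ shows that $\mathcal E_h(t)=\mathcal E_0((t_{j+h})_j)$.

Take $t_j=T_\epsilon([j]/\bar m)$. By uniform continuity there is a $\delta>0$ such that every $h$ in $\mathcal B=\{h:[h]\le\delta\bar m\}$ satisfies

$$t_h\ge T(0)-2\epsilon>0,\qquad t_{j+h}\le T([j]/\bar m)\ \text{ for all }j.$$

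Put $\psi(\omega)=n^{-1/2}(\sqrt{t_j}\,\phi_j(\omega))_{j:t_j>0}$ and $X_i=\Delta_i\otimes\psi(\omega_i)$. Let $\Theta_0$ be the projection on the orthogonal complement of $X_1,\dots,X_n$. Then $\mathcal E_h(t)$ is $t_h$ times the trace of the diagonal block of $\Theta_0$ at frequency $h$. Let $B$ be the coordinate projection on the frequencies in $\mathcal B$. Averaging over $h\in\mathcal B$ gives

$$E|Z|^2\ge\frac{2\rho(1-\epsilon)}{\bar m^\beta}\,(T(0)-2\epsilon)\,\frac{E\,\mathrm{tr}(B\Theta_0)}{\mathrm{tr}\,B},\qquad\mathrm{tr}\,B\sim\frac{\delta n}J. \tag{A.16}$$

*The random projection.* Fix $\nu>0$ and put

$$\Theta=\Big(I+\nu^{-1}\sum_iX_iX_i^*\Big)^{-1},\qquad\mathsf T=I_p\otimes\mathrm{diag}(t_j).$$

Subscripts in parentheses indicate omitted observations. Constants may now depend on $\nu$ and $T$, but not on $p$ once $n/p$ is large. We write $o(1)$ for a quantity that vanishes as $n\to\infty$ and then $p\to\infty$. Note that

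$$E[X_iX_i^*]=\mathsf T/n,\qquad|\psi|^2\le C/p,\qquad|X_i|^2\le C.$$

We claim that $q_1=X_1^*\Theta_{(1)}X_1$ has variance at most $C/p$. As a function of $\Delta_1$, it is a quadratic form whose $p\times p$ matrix has operator norm at most $C/p$. Its conditional variance is therefore at most $C/p$. Its conditional mean is $\mathrm{tr}(\Theta_{(1)}\Xi)$, where $\Xi=I_p\otimes\psi(\omega_1)\psi(\omega_1)^*$.

By translation invariance, the law of this trace given $\omega_1$ does not depend on $\omega_1$. Omitting $X_i$ changes the trace by at most

$$\nu^{-1}X_i^*\Theta_{(1,i)}\Xi\,\Theta_{(1,i)}X_i.$$

This quantity is at most $C/p$, and its mean is at most $C\,\mathrm{tr}\,\Xi/n\le C/n$. The Efron–Stein inequality now proves the claim.

Put $z=\nu+Eq_1=\nu+n^{-1}E\,\mathrm{tr}(\mathsf T\Theta_{(1)})$. The Sherman–Morrison formula gives

$$I-\Theta=\sum_i\frac{\Theta_{(i)}X_iX_i^*}{\nu+X_i^*\Theta_{(i)}X_i}.$$

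The matrix $\Theta_{(1)}-\Theta$ has rank at most one and norm at most one. So, for every deterministic diagonal $A$ with bounded entries, the claim yields

$$n^{-1}E\,\mathrm{tr}[A(I-\Theta)]=(nz)^{-1}E\,\mathrm{tr}(\mathsf TA\Theta)+o(1).$$

Replacing $A$ by $A(I+\mathsf T/z)^{-1}$, we get

$$n^{-1}E\,\mathrm{tr}(A\Theta)=n^{-1}\mathrm{tr}\big[Az(zI+\mathsf T)^{-1}\big]+o(1). \tag{A.17}$$

The choice $A=\mathsf T$ gives

$$n^{-1}\mathrm{tr}\big[\mathsf T(zI+\mathsf T)^{-1}\big]=1-\nu/z+o(1).$$

By (A.10) and (A.14), this forces $z\ge z_0$ for large $p$ and $n$.

The choice $A=I$ now gives $n^{-1}E\,\mathrm{tr}(I-\Theta)=1-\nu/z+o(1)$. Since $\mathrm{tr}(I-\Theta_0)\le n$, it follows that

$$n^{-1}E\,\mathrm{tr}(\Theta-\Theta_0)\le\nu/z_0+o(1).$$

Finally, $\Theta\succeq\Theta_0$, so the choice $A=B$ in (A.17) gives

$$\frac{E\,\mathrm{tr}(B\Theta_0)}{\mathrm{tr}\,B}\ge\frac{z_0}{z_0+T(0)}-\frac{J\nu}{\delta z_0}-o(1).$$

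Combine this with (A.15) and (A.16), and let $\nu\to0$. We obtain

$$\liminf_{p\to\infty}\,\liminf_{n\to\infty}\,\lambda^2(n/p)^\beta\mathcal R(n,p)\ge2\rho J^\beta(1-\epsilon)\,\frac{z_0(T(0)-2\epsilon)}{z_0+T(0)}.$$

Letting $\epsilon\to0$, $T(0)\to\infty$ and $z_0\to1$ completes the proof. □
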